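\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sK}{\mathsf K}
\newcommand{\sE}{\mathsf E}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\title{Algebraic multilevel preconditioning of the control-constrained Hessian for monotone discretizations of any contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton-type methods for elliptic optimal control with bounds on the control lead to principal submatrices of $A^{-T}A^{-1}+D$, where $A$ is the $N\times N$ state matrix and $D\ge0$ is diagonal. Suppose that $A$ is a row diagonally dominant M-matrix with a bounded number of nonzeros in each row and column, and that the state is observed at all nodes with comparable weights. An algebraic multilevel preconditioner is constructed that gives condition number $O(\log N)$, whatever the entries of $A$, the regularization parameter, the barrier weights and the active set. For symmetric $A$, a randomized algorithm builds and applies it in $N\log^{O(1)}(NU)$ arithmetic operations, where $U$ is the contrast of $A$. These Hessian systems can therefore be solved in nearly linear time. For nonsymmetric $A$, an application costs two shifted state solves and $N\log^{O(1)}N$ further operations, but only a polynomial bound is obtained for the setup.

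\medskip\noindent
\textbf{Keywords:} algebraic multigrid, PDE-constrained optimization, control constraints, high contrast, random spanning trees
\end{abstract}

\section{Introduction}

This paper is about solving the Hessian systems of control-constrained elliptic problems in nearly linear time, using only the state matrix. Such a system is dense, and a product with its matrix takes two solves of the partial differential equation (PDE). Three things can make it hard: a small regularization parameter $\beta$, an irregular active set or irregular barrier weights, and a coefficient of large contrast.

Barker and Dr\u ag\u anescu \cite{BD} proposed to precondition the Hessian with the algebraic multigrid (AMG) hierarchy of the state equation, extending the geometric method of \cite{DD}. Their theory requires the solution operators on consecutive levels to differ by at most a small multiple of $\beta$. In their experiments, levels have to be dropped when $\beta$ decreases or the contrast grows. They leave constraints to future work.

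Without constraints, the dependence on $\beta$ can be removed \cite{SZ,PW}. For symmetric diagonally dominant matrices, combining \cite{PW} with a Laplacian solver \cite{ST} then gives nearly linear time at any contrast. Constraints break this argument. The multigrid preconditioners of \cite{DP,DS} need a coarsest grid that is fine relative to $\beta$. The general bounds for the block and operator preconditioners of \cite{PST,PG,SU} depend on $\beta$ or on the diagonal weights. See \cite{AKR,HH} for recent approaches. Nested dissection is insensitive to these parameters, but its cost exceeds $N$ by a power of $N$. I know of no published nearly linear method that handles all three difficulties.

The main result, Theorem~\ref{thm:main}, provides such a method. It applies to every symmetric diagonally dominant nonsingular M-matrix $A$ with boundedly many nonzeros per row, every diagonal $D\ge0$, and every principal submatrix of $A^{-2}+D$. With high probability, the system is solved to relative accuracy $\varepsilon$ in
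\[
N\log^{O(1)}(NU)\,\log^2(2/\varepsilon)
\]
arithmetic operations. The bound does not involve $D$, so it includes $\beta=0$. No geometry, regularity or approximation property is assumed. Theorem~\ref{thm:general} gives an equally robust preconditioner for nonsymmetric M-matrices, with polynomial setup time. The results are theoretical: the powers of the logarithm are large, and no experiments are reported.

The construction has three steps. First, a change of variables turns the Hessian into the Gram matrix of discrete harmonic functions. This is a form of the matching strategy of \cite{PW,PST,PG}, and such Gram matrices go back to Glowinski and Pironneau \cite{GP}.

Second, coarse points are selected so that no vertex is visited by too many random walks. This makes consecutive coarse Hessians spectrally equivalent, and the Chebyshev recursion of \cite{AV,ST} applies. Walks stopped at sampled vertices were used for Schur complements in \cite{DGGP}.

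Third, the dense interpolation matrices are compressed by contracting and deleting edges according to a random spanning tree. This device, including the splitting of edges, is due to Li and Schild \cite{LS}. Their guarantee is in the energy norm, which does not control interpolation weights at high contrast. Here the process is analyzed in a norm weighted by a Green potential.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:prec} defines the preconditioner. Section~\ref{sec:analysis} bounds its condition number, Section~\ref{sec:impl} gives the nearly linear setup, and Section~\ref{sec:concl} lists what remains open.

\section{The optimization problem}\label{sec:problem}

The model problem is
\[
\min_{y,u}\ \tfrac12\|y-y_d\|^2+\tfrac\beta2\|u\|^2
\quad\text{subject to}\quad
-\nabla\cdot(\kappa\nabla y)=u,\quad y|_{\partial\Omega}=0,\quad u_-\le u\le u_+ .
\]
It is discretized on a set $V$ of $N$ nodes with a lumped control, so that after scaling the state equation reads $Ay=u$. Put $K=A^{-1}$. From now on $\|\cdot\|$ is the Euclidean or spectral norm. Mass matrices that are spectrally equivalent to a multiple of the identity, as on quasi-uniform meshes, change the Hessian only by a bounded factor.

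Each step of a semismooth Newton or interior point method solves a system with the matrix
\begin{equation}\label{eq:G}
G=(K^TK)_{\cI\cI}+D .
\end{equation}
Here $\cI\subset V$ is the set of free controls, and the diagonal matrix $D\ge0$ contains $\beta$ and any barrier weights. Both are arbitrary, so controls acting on a subdomain are included. Vectors in $\R^{\cI}$ are extended by zero to $V$.

\begin{assumption}\label{ass:A}
The matrix $A$ is nonsingular, its off-diagonal entries are nonpositive, and its row sums are nonnegative. Each row and each column has at most $\Delta$ nonzeros.
\end{assumption}

Symmetric examples are standard finite differences, two-point finite volumes, and linear elements with scalar $\kappa$ on nonobtuse meshes. Nonsymmetric examples are upwind convection--diffusion schemes and implicit Euler space-time systems built on these discretizations.

Add a ground vertex $\partial$. Define $w_{xy}=-A_{xy}$ for $x\ne y$, and let $w_{x\partial}$ be the sum of row $x$. The \emph{contrast} $U$ is the ratio of the largest to the smallest nonzero $w$. Since $A$ is nonsingular, every vertex is joined to $\partial$ by a path of positive weights.

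Throughout, $L\ge\max\{2,\log 2N\}$ is a parameter. \emph{With high probability} means with probability at least $1-e^{-aL}$, for any constant $a$ chosen in advance. Constants $C$ depend only on $a$. Costs count operations in exact real arithmetic. For a weight vector $\mu\ge0$, write $\|v\|_\mu^2=\sum_x\mu(x)v(x)^2$ and $|\mu|=\sum_x\mu(x)$. A symmetric matrix is identified with its quadratic form.

\section{Preconditioning the Hessian}\label{sec:prec}

\subsection{Change of variables}

Let $\bar a=\Delta\max|A_{xy}|$, so that $\|A\|\le\bar a$ and $K^TK\succeq\bar a^{-2}I$. Raising the entries of $D$ to at least $\bar a^{-2}$ changes $G$ by at most a factor of $2$. Assume that this has been done.

Put $\sigma_x=D_{xx}^{-1/2}$ for $x\in\cI$ and $\sigma_x=0$ otherwise, and let $\Sigma=\diag(\sigma)$. For $\psi\in\R^{\cI}$ define
\[
h=(A+\Sigma)^{-1}\Sigma\psi,\qquad F\psi=\Sigma(\psi-h),\qquad H(\psi)=\|h\|^2+\|\psi\|^2 .
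\]
Then $KF\psi=h$, so $G(F\psi)=\|h\|^2+\|\psi-h|_{\cI}\|^2$. Two uses of $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$ give
\begin{equation}\label{eq:change}
\tfrac13H\preceq F^TGF\preceq3H .
\end{equation}
In particular $F$ is invertible, and it suffices to precondition $H$.

Attach to each $x\in\cI$ a new vertex, its \emph{terminal}, with weight $\sigma_x$. Regard $\psi$ as a function on the set $\cT$ of terminals. Consider the random walk that leaves $x\in V$ with probabilities proportional to the weights $w_{xy}$, $w_{x\partial}$ and $\sigma_x$, and is absorbed in $\cT\cup\{\partial\}$. Then $h$ is the harmonic function of this walk with boundary values $\psi$ on $\cT$ and $0$ at $\partial$.

\subsection{Coarse grids}\label{sec:grids}

Given $\mu\ge0$ on $V$ and a set $\cC\subset V$, stop the walk when it enters $\cC\cup\cT\cup\{\partial\}$, possibly at time zero. The \emph{load} of $z\in V\setminus\cC$ is
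\[
\pi(z)=\sum_x\mu(x)\Pr[\text{the walk from $x$ visits $z$ before it stops}].
\]
Loads decrease when $\cC$ grows. For $|\mu|\le2N$ and $1\le k\le2N$, coarse points are selected as follows, starting from $\cC=\emptyset$ and $\cZ=V$.
\begin{enumerate}
\item Remove from $\cZ$ the points of $\cC$ and all points of load less than $k$. Keep all points of load greater than $4k$. The other points may be kept or removed.
\item If $\cZ=\emptyset$, stop. Otherwise add each point of $\cZ$ to $\cC$ independently with probability $\min\{1,8N/(k|\cZ|)\}$, and return to step 1.
\end{enumerate}
Lemma~\ref{lem:grid} will show that $|\cC|\le C_0NL/k$ for a constant $C_0\ge1$.

Let $\rho=256$ and $k_j=\rho^j$. Let $\ell$ be the least integer with $k_\ell>2N$, and put
\[
\gamma=\frac1{2C_0L\ell},\qquad \Gamma=200\Delta\ell,\qquad \eta=\frac{\sqrt\gamma}{100\ell}.
\]
Start with $\cC_0=V$ and $\mu_0\equiv1$. For $1\le j<\ell$, select $\cC_j$ using $\mu=\mu_{j-1}$ and $k=k_j$. Set $\cC_\ell=\emptyset$.

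For $1\le j\le\ell$, the interpolation matrix $P_j$ has rows $x\in\cC_{j-1}$ and columns $s\in\cC_j\cup\cT$. Its entry is the probability that the walk from $x$ first enters $\cC_j\cup\cT\cup\{\partial\}$ at $s$. By the strong Markov property,
\begin{equation}\label{eq:interp}
h|_{\cC_{j-1}}=P_j\,(h|_{\cC_j},\psi).
\end{equation}
The coarse masses are defined by
\begin{equation}\label{eq:masses}
P_j^T\mu_{j-1}\le\nu_j\le P_j^T\mu_{j-1}+\frac1{4\ell},\qquad
\mu_j=\nu_j+\gamma k_j\ \text{ on }\cC_j,
\end{equation}
with $\mu_j=0$ elsewhere. Any $\nu_j$ within these entrywise bounds will do, which leaves room for inexact solves. The terminals retained on level $i$ are
\[
\cT_i=\Big\{s\in\cT:\ \sum_{j=1}^\ell\nu_j(s)\ge k_i\Big\}.
\]

\subsection{Multilevel preconditioner}

The coarse Hessians are
\begin{equation}\label{eq:Hi}
H_i(\psi)=\sum_{j=i}^{\ell-1}\rho^{\,i-j}\|h\|_{\mu_j}^2+\Gamma k_i\|\psi\|^2,\qquad0\le i\le\ell .
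\end{equation}
Evaluating $H_i$ exactly would take a solve on the finest grid. The matrices $P_j$ are therefore replaced by cheaper ones.

\begin{assumption}\label{ass:P}
For $0\le i<j\le\ell$ there is a matrix $\wt P_{ij}$ with
\[
\|(\wt P_{ij}-P_j)v\|_{\mu_{j-1}}\le\eta\sqrt{k_i}\,\|v\|\qquad\text{for all }v .
\]
Its restriction to the columns $\cC_j\cup\cT_i$, and the transpose of this restriction, can be applied in $N(\Delta L)^C/k_i$ operations.
\end{assumption}

This assumption will be verified twice, by Lemmas~\ref{lem:sample} and~\ref{lem:compress}. Given $i$ and $\psi$, let $\psi'$ equal $\psi$ on $\cT_i$ and $0$ elsewhere. Starting from the empty vector $\wt h_\ell$, put
\[
\wt h_{j-1}=\wt P_{ij}(\wt h_j,\psi')\quad(j=\ell,\dots,i+1),\qquad
\wt H_i(\psi)=\sum_{j=i}^{\ell-1}\rho^{\,i-j}\|\wt h_j\|_{\mu_j}^2+\Gamma k_i\|\psi\|^2 .
\]
Thus $\wt H_i$ consists of one block on $\R^{\cT_i}$ and the block $\Gamma k_iI$ on the remaining coordinates.

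Let $1-tq(t)$ be the Chebyshev polynomial of degree $112$ for the interval $[1/(8\rho),6]$, normalized to equal $1$ at $t=0$. Define $B_\ell=(\Gamma k_\ell)^{-1}I$ and, for $i<\ell$,
\[
B_i=q(B_{i+1}\wt H_i)\,B_{i+1}\ \text{ on }\R^{\cT_i},\qquad
B_i=(\Gamma k_i)^{-1}I\ \text{ on the remaining coordinates}.
\]
This is well defined because $\cT_{i+1}\subset\cT_i$. The preconditioner for $G$ is
\[
W=FB_0F^T .
\]

\section{Analysis}\label{sec:analysis}

This section does not use symmetry of $A$. Its goal is Theorem~\ref{thm:general}.

Recall the matrix Freedman inequality \cite[Corollary 1.3]{Tropp}. Let $S_t$ be $d_1\times d_2$ martingale differences. Suppose that, almost surely, $\|S_t\|\le b$ and both $\sum_t\EE_{t-1}S_tS_t^T$ and $\sum_t\EE_{t-1}S_t^TS_t$ have norm at most $v^2$. Then
\begin{equation}\label{eq:freedman}
\Pr\Big[\max_t\|S_1+\dots+S_t\|\ge\lambda\Big]\le(d_1+d_2)\exp\Big(-\frac{\lambda^2}{2v^2+2b\lambda/3}\Big).
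\end{equation}

\begin{lemma}\label{lem:grid}
With high probability the selection procedure stops after $O(L)$ rounds with $|\cC|\le C_0NL/k$. When it stops, all loads are at most $4k$.
\end{lemma}

\begin{proof}
The last claim holds because loads never increase. Consider a round with sampling probability $p<1$, and fix a trajectory of the walk. The $t$-th distinct point of $\cZ$ on it contributes to the new load only if none of the first $t$ such points is selected. Hence the expected total new load on $\cZ\setminus\cC$ is at most
\[
|\mu|\sum_{t\ge1}(1-p)^t\le 2N/p=k|\cZ|/4 .
\]
A point that stays in $\cZ$ has load at least $k$, so the expected new size of $\cZ$ is at most $|\cZ|/4$. If $p=1$, then $\cZ$ becomes empty. Markov's inequality now bounds the number of rounds.

The number $X$ of points added in a round satisfies $\EE e^X\le e^{16N/k}$, conditionally on the past. Since $N/k\ge\frac12$, the total over $O(L)$ rounds is $O(NL/k)$ with high probability.
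\end{proof}

From now on, suppose that this event occurs on every level.

\begin{lemma}\label{lem:chain}
For all levels, $|\mu_j|\le2N$ and $|\cT_j|\le2N/k_j$, and all entries of $\mu_j$ and $\nu_j$ are at most $6\Delta k_j$. Moreover,
\begin{equation}\label{eq:chain}
H\preceq H_0\preceq\Gamma H,\qquad H_i\preceq H_{i+1}\preceq\rho H_i\quad(0\le i<\ell).
\end{equation}
\end{lemma}

\begin{proof}
The matrices $P_j$ are substochastic. On each level, \eqref{eq:masses} adds mass at most $2N/(4\ell)+\gamma k_j|\cC_j|\le N/\ell$. By induction,
\[
|\mu_j|+\sum_{i\le j}\sum_{s\in\cT}\nu_i(s)\le2N ,
\]
which proves the first two claims.

A walk that stops at $s\in\cC_j\cup\cT$ either starts there or first visits one of at most $\Delta$ in-neighbors of $s$ outside $\cC_j$. Each of these has load at most $4k_j$. For $j=\ell$ this holds because $k_\ell>2N$. Therefore
\[
(P_j^T\mu_{j-1})(s)\le\mu_{j-1}(s)+4\Delta k_j ,
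\]
and the entrywise bounds follow by induction. Together with $\mu_0\equiv1$ they give $H\preceq H_0\preceq\Gamma H$. The bound $H_{i+1}\preceq\rho H_i$ is immediate from \eqref{eq:Hi}.

By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\|P_j(v,\psi)\|_{\mu_{j-1}}^2\le\|v\|_{\mu_j}^2+\sum_{s\in\cT}\nu_j(s)\psi(s)^2 .
\end{equation}
With \eqref{eq:interp} this gives $\|h\|_{\mu_j}^2\le\|h\|_{\mu_{j+1}}^2+6\Delta k_{j+1}\|\psi\|^2$. Multiply by $\rho^{i-j}$ and sum over $i\le j<\ell$. Since $6\Delta\ell k_{i+1}+\Gamma k_i\le\Gamma k_{i+1}$, the result is $H_i\preceq H_{i+1}$.
\end{proof}

\begin{lemma}\label{lem:cycle}
Under Assumption~\ref{ass:P}, for $0\le i\le\ell$,
\[
\tfrac12H_i\preceq\wt H_i\preceq2H_i,\qquad
\tfrac12\wt H_i^{-1}\preceq B_i\preceq\tfrac32\wt H_i^{-1}.
\]
Applying $B_0$ takes $N(\Delta L)^C$ operations.
\end{lemma}

\begin{proof}
Normalize $H_i(\psi)=1$, so that $k_i\|\psi\|^2\le1/200$. Split $h=h'+h''$, where $h'$ has boundary values $\psi'$. Iterating \eqref{eq:jensen} and using the definition of $\cT_i$ gives
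\[
\|h''\|_{\mu_j}\le\sqrt{k_i}\,\|\psi\|\le0.08 .
\]
Put $e_j=\|\wt h_j-h'\|_{\mu_j}$, so $e_\ell=0$. For $j>i$ we have $\mu_j\ge\gamma k_j$ on $\cC_j$, and hence
\[
\sqrt{k_i}\,\|\wt h_j\|\le\gamma^{-1/2}\rho^{(i-j)/2}\|\wt h_j\|_{\mu_j}\le\gamma^{-1/2}(1.08+e_j).
\]
On $\cC_{j-1}$,
\[
\wt h_{j-1}-h'=P_j(\wt h_j-h'|_{\cC_j},0)+(\wt P_{ij}-P_j)(\wt h_j,\psi').
\]
Thus $e_{j-1}\le e_j+(1.16+e_j)/(100\ell)$, and by induction $e_j\le0.02$ for $j\ge i$. It follows that $\|\wt h_j-h\|_{\mu_j}\le0.1$. The triangle inequality gives $|\wt H_i(\psi)^{1/2}-1|\le0.11$, which proves the first claim.

The second claim is trivial for $i=\ell$. Suppose it holds for $i+1$. By \eqref{eq:chain}, $\wt H_{i+1}/(4\rho)\preceq\wt H_i\preceq4\wt H_{i+1}$. So the spectrum of $B_{i+1}\wt H_i$ lies in $[1/(8\rho),6]$. On this interval
\[
|1-tq(t)|\le2\exp\big(-224/\sqrt{48\rho}\big)<\tfrac12 ,
\]
which proves the claim for $i$.

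The cost $t_i$ of applying $B_i$ on $\R^{\cT_i}$ satisfies $t_i\le112\,t_{i+1}+N(\Delta L)^C/\rho^i$, with $t_\ell=0$. Since $112<\rho$, the resulting geometric series converges.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $P$ be substochastic with $n\le N$ rows and at most $2N$ columns. Let $0\le\mu\le1$, $P^T\mu\le1$ and $0<\varepsilon\le1$. Sampling the rows of $P$ gives a matrix $\wt P$ with $O(nL/\varepsilon^2)$ nonzeros such that, with high probability, $\|(\wt P-P)v\|_\mu\le\varepsilon\|v\|$ for all $v$.
\end{lemma}

\begin{proof}
For each row $x$ draw $r=\lceil CL/\varepsilon^2\rceil$ independent vectors $\zeta$. Each equals the $s$-th unit vector with probability $P_{xs}$, and is zero with the remaining probability. Let row $x$ of $\wt P$ be their mean.

Then $\diag(\mu)^{1/2}(\wt P-P)$ is a sum of independent centered matrices, each with the single nonzero row $\sqrt{\mu(x)}(\zeta^T-P_{x\cdot})/r$. Their norms are at most $2/r$. Their two variance matrices are bounded by $\diag(\mu)/r$ and $\diag(P^T\mu)/r$. Apply \eqref{eq:freedman}.
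\end{proof}

\begin{theorem}\label{thm:general}
Let $A$ satisfy Assumption~\ref{ass:A}, and let $\cI$ and $D\ge0$ be arbitrary. A randomized polynomial-time algorithm constructs, with high probability, a symmetric positive definite $W$ with
\[
\cond(WG)\le C\Delta\log2N ,
\]
where $\cond$ is the ratio of the extreme eigenvalues. Applying $W$ takes one solve with $A+\Sigma$, one with its transpose, and $O(N(\Delta\log2N)^C)$ further operations.
\end{theorem}

\begin{proof}
Take $L=\max\{2,\log2N\}$. Compute the loads and the $P_j$ by Gaussian elimination. Apply Lemma~\ref{lem:sample} to $P_j$ with
\begin{equation}\label{eq:params}
\mu=\frac{\mu_{j-1}}{6\Delta k_j},\qquad
\varepsilon=\eta\sqrt{\frac{k_i}{6\Delta k_j}},\qquad
n=|\cC_{j-1}|\le\frac{C_0NL}{k_{j-1}} .
\end{equation}
Its hypotheses hold by Lemma~\ref{lem:chain}, and $n/\varepsilon^2\le N(\Delta L)^C/k_i$. So Assumption~\ref{ass:P} holds. The matrix $WG$ is similar to $B_0F^TGF$. By \eqref{eq:change}, \eqref{eq:chain} and Lemma~\ref{lem:cycle}, its condition number is $O(\Gamma)$.
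\end{proof}

Two features distinguish this result from the theory in \cite{BD}. First, the coarse Hessians need not approximate the fine one. They increase by a bounded factor on each level and end at a multiple of the identity. Hence all levels can be used and definiteness is never lost.

Second, \eqref{eq:params} asks for relative accuracy of order $(k_i/k_j)^{1/2}$ in $P_j$, up to logarithms. This can be as small as $N^{-1/2}$. The accuracy is affordable in storage because $P_j$ has few rows. The remaining difficulty is to reach it without forming $P_j$ or simulating long walks.

\section{Implementation in nearly linear time}\label{sec:impl}

Let $A$ now be symmetric. Scale it so that the nonzero $w$ lie in $[1,U]$, and take $L\ge\max\{2,\log(2NU)\}$. Each $K_{xx}$ is an effective resistance to ground, so $K_{xx}\le N$ and $\|K\|\le N^2$.

If $u$ is supported on the indices with $D_{xx}>N^4$, then $\|Ku\|^2\le u^TDu$. As in \eqref{eq:change}, replacing the corresponding rows and columns of $G$ by those of $D$ changes $G$ by at most a factor of $3$. These indices can be preconditioned by $D^{-1}$ and removed from $\cI$. After this, every nonzero weight, including the $\sigma_x$, is \emph{moderate}, meaning that it lies between $e^{-CL}$ and $e^{CL}$.

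\subsection{Networks and basic tools}

A \emph{network} is an undirected multigraph with positive conductances $w_e$. Its vertices are either interior or boundary vertices, and every interior vertex is connected to the boundary. The boundary vertices other than the ground are called \emph{columns}. There are also $n$ \emph{rows}, each placed at some vertex. The matrix $P$ of the network gives, for each row, the probabilities of first hitting the boundary at each column.

Contracting an edge merges its ends. If one end is a boundary vertex, the merged vertex is that boundary vertex. Rows follow their vertices. Loops and edges without an interior end are discarded. The matrix $P_j$ belongs to the network with boundary $\cC_j\cup\cT\cup\{\partial\}$ and rows $\cC_{j-1}$. Apart from temporary splittings, all networks below have at most $N$ interior vertices, $N$ rows, $2N$ columns and $(\Delta+1)N$ edges.

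Let $\sK$ be the inverse of the interior Laplacian, padded with zeros on the boundary. Let $\sE$ be the harmonic extension from the columns, with value $0$ at the ground. Orient the edges, and define $(\nabla v)_e=\sqrt{w_e}\,(v(x)-v(y))$ for $e=(x,y)$. Then $\nabla\sK\nabla^T$ is an orthogonal projection. Denote its diagonal entries by $p_e$.

The following published results are used for a network with $m$ edges. The first three hold with high probability.
\begin{itemize}
\item[(T1)] In $mL^C$ operations one can construct a symmetric linear approximation of $\sK$ with relative spectral error $\varepsilon$, whose application takes $mL^C\log(2/\varepsilon)$ operations \cite{ST,KS}.
\item[(T2)] The norms of all rows of a matrix with $e^{O(L)}$ rows can be estimated, to any fixed relative accuracy, from its products with $O(L)$ random vectors. This is the Johnson--Lindenstrauss lemma as used in \cite{SS}.
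\item[(T3)] A spanning tree with probability proportional to the product of its conductances can be sampled, up to total variation distance $e^{-aL}$, in $mL^C$ operations \cite{ALOVV}.
\item[(T4)] Identify all boundary vertices. The random spanning tree then contains $e$ with probability $p_e$. Conditioning on the presence or absence of $e$ amounts to contracting or deleting $e$ \cite[Chapter 4]{LP}.
\end{itemize}

For moderate conductances, (T1) gives absolute error $e^{-CL}$, for any $C$, at cost $mL^{O(1)}$. Every use of a solve in the setup tolerates such an error. In particular, (T2) estimates all $p_e$ and all $\sK_{zz}$, which are the squared row norms of $\nabla\sK\nabla^T$ and $\sK\nabla^T$. Since $\pi(z)=(\sK\mu)(z)/\sK_{zz}$, all the sets and masses of Section~\ref{sec:grids} can be computed in $N(\Delta L)^C$ operations.

\subsection{A weighted estimate}

Consider a network with moderate conductances and $n\ge1$ rows. Let the row weights satisfy $0\le\mu\le1$ and $P^T\mu\le2$. For an interior vertex $x$, let $\hat\mu(x)$ be $1/N$ plus the total weight of the rows at $x$. Put $\phi=\sK\hat\mu$. Let $\Phi$ be the diagonal matrix whose entry for an edge is the larger of the values of $\phi$ at its ends. Define
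\[
Z=\Phi^{1/2}\nabla\sK\nabla^T\Phi^{-1/2},\qquad
Y=\Phi^{1/2}\nabla\sE,\qquad
X=\diag(\mu)^{1/2}(\sK\nabla^T)_{\mathrm{rows}}\,\Phi^{-1/2}.
\]

\begin{lemma}\label{lem:weight}
One has $\|Z\|^2+\|X\|^2\le CL$, $\|Y\|^2\le3$ and $\|Y\|_F^2\le2n$.
\end{lemma}

\begin{proof}
Let $h=\sE\psi$. At an interior vertex, harmonicity gives
\[
\sum_yw_{xy}(h(y)-h(x))^2=\sum_yw_{xy}(h(y)^2-h(x)^2).
\]
Multiply by $\phi(x)$ and sum by parts. With $\hat\nu(s)=\sum_x\phi(x)w_{xs}$, this yields
\[
\|Y\psi\|^2\le\sum_s\hat\nu(s)\psi(s)^2-\|h\|_{\hat\mu}^2 .
\]
The vector $\hat\nu$ is the hitting distribution of the mass $\hat\mu$. So $\hat\nu\le3$ and $|\hat\nu|\le n+1$, which proves both claims on $Y$.

The remaining claim follows from the usual Hardy inequality for a power of a superharmonic function. The interior values of $\phi$ are moderate, because
\[
\Big(N\sum_yw_{xy}\Big)^{-1}\le\phi(x)\le|\hat\mu|\,N/\min_e w_e .
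\]
Let $\theta=1-1/L$ and $g=\phi^\theta$. Then $g$ and $\phi$ agree up to a constant factor.

The function $\omega(t)=1-t^\theta-\theta(1-t)$ is nonnegative for $t\ge0$. On $[0,1]$ it is at least $\theta(1-\theta)(1-t)^2/2$. At an interior vertex,
\[
\sum_yw_{xy}(g(x)-g(y))=\theta\phi(x)^{\theta-1}\hat\mu(x)+g(x)\sum_yw_{xy}\,\omega\big(\phi(y)/\phi(x)\big).
\]
Now let $h=\sK\nabla^Tf$ for an edge vector $f$, and put $Q=\nabla(gh)\cdot\nabla h$. Expanding on each edge gives
\[
Q=\sum_{e=(x,y)}\frac{g(x)+g(y)}2(\nabla h)_e^2+\frac12\sum_xh(x)^2\sum_yw_{xy}(g(x)-g(y)).
\]
Name the ends of each edge so that $t_e=\phi(y)/\phi(x)\le1$. Then
\begin{equation}\label{eq:hardy}
Q\ge\frac12\sum_eg(x)(\nabla h)_e^2+\frac1{8L}\sum_ew_eg(x)h(x)^2(1-t_e)^2+\frac1C\|h\|_{\hat\mu}^2 .
\end{equation}
Since $1-t_e^\theta\le1-t_e$,
\[
|(\nabla(gh))_e|\le g(x)\big(|(\nabla h)_e|+\sqrt{w_e}\,|h(x)|(1-t_e)\big).
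\]
By \eqref{eq:hardy}, it follows that $\|\Phi^{-1/2}\nabla(gh)\|^2\le CLQ$. The equation for $h$ gives $Q=\nabla(gh)\cdot f$. The Cauchy--Schwarz inequality therefore yields $Q\le CL\|\Phi^{1/2}f\|^2$. The first and last terms of \eqref{eq:hardy} now bound $Z$ and $X$.
\end{proof}

\subsection{Revealing a spanning tree on weakly coupled edges}

Let $d$ be the row of $\nabla$ belonging to an edge $e$ with $0<p_e<1$. By the Sherman--Morrison formula, contracting or deleting $e$ has the effect
\begin{equation}\label{eq:SM}
\sK\leftarrow\sK+\xi\,\sK d^Td\,\sK,\qquad \sE\leftarrow\sE+\xi\,\sK d^Td\,\sE .
\end{equation}
Here $\xi=-1/p_e$ for contraction and $\xi=1/(1-p_e)$ for deletion. If the choice follows the random spanning tree, then $\EE\xi=0$ by (T4).

This motivates the following process. Start with a matrix
\[
M^{(0)}=\begin{pmatrix}Z_0&Y_0\\X_0&0\end{pmatrix}
\]
of dimensions $e^{O(L)}$, where $Z_0$ is $r\times r$. For $t=1,\dots,r$, put $p_t=M^{(t-1)}_{tt}$. Let $a_t$ and $b_t^T$ be column $t$ and row $t$ of $M^{(t-1)}$, with their first $t$ entries replaced by zeros. Set
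\[
M^{(t)}=M^{(t-1)}+\xi_ta_tb_t^T .
\]
Given the past, $\xi_t=-1/p_t$ with probability $p_t$, and $\xi_t=1/(1-p_t)$ otherwise.

\begin{lemma}\label{lem:elim}
Let $\tau\le\alpha=c_0L^{-2}$, where $c_0>0$ is a sufficiently small constant, and let $z$ be a fixed vector. Suppose that:
\begin{itemize}
\item[(i)] $\|M^{(0)}\|\le\Lambda$, and the diagonal entries of $Z_0$ lie in $[\frac15,\frac45]$;
\item[(ii)] every row and column of $Z_0$, without its diagonal entry, has norm at most $\alpha$;
\item[(iii)] the rows of $Y_0$, the columns of $X_0$ and the entries of $z^TX_0$ have norm at most $\tau$.
\end{itemize}
Then, with high probability, all $p_t$ lie in $[\frac1{10},\frac9{10}]$, and the lower right block $\Theta$ of $M^{(r)}$ satisfies
\[
\|\Theta\|+\|z^T\Theta\|_\infty\le CL\Lambda\tau .
\]
\end{lemma}

\begin{proof}
Call time $t$ regular if $M^{(t)}$ satisfies (i)--(iii) with $2\Lambda$, $[\frac1{10},\frac9{10}]$, $2\alpha$ and $2\tau$. Stop the process at the first irregular time. If time $t-1$ is regular, then $\xi_t$ has mean zero and $|\xi_t|\le10$.

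Row and column $s$ do not change from step $s$ on. Hence $[a_1\cdots a_t]$ and $[b_1\cdots b_t]^T$ are submatrices of the strictly lower and upper triangular parts of $M^{(t-1)}$. By repeated bisection, a triangular part is a sum of $O(L)$ matrices, each made of submatrices with disjoint rows and columns. So both matrices have norm at most $CL\Lambda$.

Each step below applies \eqref{eq:freedman} to the stopped process with $b\le v$. This bounds the deviation by $CLv$ with high probability.

\emph{The whole matrix.} We have $\|a_s\|,\|b_s\|\le4\alpha$, and
\[
\Big\|\sum_{s\le t}\|b_s\|^2a_sa_s^T\Big\|\le16\alpha^2\,\big\|[a_1\cdots a_t]\big\|^2 .
\]
The same holds with $a$ and $b$ exchanged. So $v=C\alpha L\Lambda$, and the deviation is at most $\Lambda$ if $c_0$ is small.

\emph{Row $u\le r$.} Regularity gives $\sum_{s\le t}a_s(u)^2\le4\alpha^2$. The increment of the row at step $s$ has norm at most $20\alpha|a_s(u)|$ in the $Z$ block, and at most $20\tau|a_s(u)|$ in the $Y$ block. Thus $v=40\alpha^2$ and $v=40\alpha\tau$, respectively. The deviations are at most $\min\{\alpha,\frac1{10}\}$ and $\tau$. The first of these also controls the diagonal entry.

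\emph{Column $u\le r$.} The same argument applies with $b_s(u)$ in place of $a_s(u)$. It also applies to entry $u$ of $z^TX$, whose increments are at most $20\tau|b_s(u)|$.

A union bound shows that, with high probability, every time is regular.

\emph{The block $\Theta$.} Its increments are $\xi_sx_sy_s^T$, where $x_s$ is column $s$ of the current $X$ block and $y_s^T$ is row $s$ of the current $Y$ block. These vectors have norm at most $2\tau$, and the two blocks have norm at most $2\Lambda$. So $v=40\tau\Lambda$. Entry $j$ of $z^T\Theta$ has increments at most $20\tau|y_s(j)|$, and $\sum_sy_s(j)^2\le4\Lambda^2$. The same $v$ therefore applies to it.
\end{proof}

\subsection{Compression of the interpolation matrices}

\begin{lemma}\label{lem:compress}
Consider a network with moderate conductances and $n$ rows. Let $0\le\mu\le1$, $P^T\mu\le1$ and $0<\varepsilon\le1$. In $N(\Delta L)^C$ operations one can compute, with high probability, a network with the same rows and columns, moderate conductances and at most
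\[
m_*=CnL^{20}/\varepsilon^2
\]
edges, whose matrix $P'$ satisfies $\|(P'-P)v\|_\mu\le\varepsilon\|v\|$ for all $v$.
\end{lemma}

\begin{proof}
Repeat the following round while the number $m$ of edges exceeds $m_*$. For now, assume that each round starts with $P^T\mu\le2$ and with every conductance within a factor $e^{C_1L}$ of its original value. The last part of the proof justifies this. Let $X,Y,Z$ refer to the current network, and put $z=(\sqrt{\mu(x)})_x$.

\emph{Selecting edges.} Put each edge in a set $R_0$ independently with probability $\delta=c_1\alpha^2L^{-2}$. Let $\tau^2=C_2L^2n/m$. Since $m>m_*$, we have $\tau\le\alpha$. For $e\in R_0$ define
\[
\chi_e=\alpha^{-2}\sum_{f\in R_0\setminus\{e\}}(Z_{ef}^2+Z_{fe}^2)+\tau^{-2}\big(\|X_{\cdot e}\|^2+\|Y_{e\cdot}\|^2+(z^TX)_e^2\big).
\]
The second part can be estimated by (T1) and (T2). For the first part, number the edges in binary. For each bit, estimate the sum over those $f$ that differ from $e$ in that bit. Adding these estimates counts every $f\ne e$ at least once and at most $O(L)$ times. Hence one can find $R\subset R_0$ that excludes every $e$ with $\chi_e>1$ and includes every $e$ with $\chi_e\le1/(CL)$.

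By Lemma~\ref{lem:weight} and $\|z\|^2\le n$,
\[
\|Z\|_F^2\le CLm,\qquad \|X\|_F^2+\|Y\|_F^2+\|z^TX\|^2\le CLn .
\]
Consequently
\[
\EE|R_0\setminus R|\le CL\,\EE\sum_{e\in R_0}\chi_e\le CL^2\delta\,(\delta m\alpha^{-2}+n\tau^{-2})\le\delta m/2
\]
for small $c_1$ and large $C_2$. Thus $\EE|R|\ge\delta m/2$.

\emph{Splitting edges.} Estimate $p_e$ to within $\frac1{10}$ for each $e\in R$. If the estimate is at most $\frac12$, replace $e$ by two edges of conductance $2w_e$ in series. Otherwise replace it by two parallel edges of conductance $w_e/2$. Neither operation changes $P$. Let $e^*$ be one of the two new edges.

The tree contains $e^*$ with probability $(1+p_e)/2$ in the series case and $p_e/2$ in the parallel case. Both values lie in $[\frac15,\frac45]$. Also $(\nabla v)_{e^*}=(\nabla v)_e/\sqrt2$, provided in the series case that $v$ is harmonic at the new midpoint.

Give $e^*$ the weight $\Phi_{ee}$ and form $Z_0,Y_0,X_0$ on the starred edges. The off-diagonal entries of $Z_0$ are those of $Z/2$. The blocks $Y_0$ and $X_0$ are submatrices of $Y/\sqrt2$ and $X/\sqrt2$. So the hypotheses of Lemma~\ref{lem:elim} hold with $\Lambda=C\sqrt L$.

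\emph{Contracting and deleting.} Sample a spanning tree of the split network, with its boundary vertices identified, by (T3). Contract the starred edges that lie in the tree and delete the other starred edges.

For the analysis, reveal the starred edges one at a time. By (T4) and \eqref{eq:SM}, this is the process of Lemma~\ref{lem:elim}, since the factors $\Phi_{ee}^{\pm1/2}$ cancel in each update. Its lower right block is $\Theta=\diag(\mu)^{1/2}(P_{\mathrm{new}}-P)$. Hence, with high probability,
\begin{equation}\label{eq:round}
\|\diag(\mu)^{1/2}(P_{\mathrm{new}}-P)\|+\|(P_{\mathrm{new}}-P)^T\mu\|_\infty\le CL^3\sqrt{n/m}.
\end{equation}

If a series half is deleted, the other half dangles and is removed with the midpoint. If a parallel half is contracted, the other half becomes a loop and is removed. In the other two cases $e$ survives, with its conductance doubled or halved. So at each regular time the edge being revealed disappears with conditional probability at least $\frac1{10}$. The expected number of edges after the round is at most $(1-\delta/40)m$.

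\emph{All rounds.} An edge survives $t$ selections at regular times with probability at most $(9/10)^t$. Thus, with high probability, no conductance changes by more than a factor $e^{C_1L}$. Here $C_1$ depends only on the prescribed failure probability.

By Markov's inequality, the loop ends within $O(L/\delta)=O(L^7)$ rounds with high probability. Over that many rounds, the bounds \eqref{eq:round} sum to at most $CL^{10}\sqrt{n/m_*}\le\varepsilon$. This proves the error estimate. By induction over the rounds, it also keeps $P^T\mu\le2$. Each round takes $O(L^2)$ solves and one tree sample.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{thm:main}
Let $A$ be symmetric, satisfy Assumption~\ref{ass:A} and have contrast $U$. Let $\cI\subset V$ and the diagonal matrix $D\ge0$ be arbitrary, and let $L\ge\max\{2,\log(2NU)\}$. A randomized algorithm constructs in $N(\Delta L)^C$ operations, with high probability, a symmetric positive definite $W$ such that
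\[
\cond(WG)\le C\Delta\log2N .
\]
Applying $W$ takes $N(\Delta L)^C$ operations. For every $b$ and $0<\varepsilon<1$, a vector $u$ with
\[
\|u-G^{-1}b\|_G\le\varepsilon\,\|G^{-1}b\|_G
\]
can then be computed in $N(\Delta L)^C\log^2(2/\varepsilon)$ operations.
\end{theorem}

\begin{proof}
Compute the coarse grids and masses by (T1) and (T2). For each pair $i<j$, apply Lemma~\ref{lem:compress} to the network of $P_j$, with the parameters \eqref{eq:params} and half the tolerance given there. The resulting network has at most $N(\Delta L)^C/k_i$ edges and rows.

Define $\wt P_{ij}$ by replacing the Green matrix of this network with the approximation (T1). An accuracy of $e^{-CL}$ uses up at most the other half of the tolerance. So Assumption~\ref{ass:P} holds, and Lemma~\ref{lem:cycle} applies.

Likewise, use (T1) for the solve in $F$. This gives $\wt F$ with $\|(\wt F-F)\psi\|_G\le\frac1{10}\|\psi\|$. Then \eqref{eq:change} holds for $\wt F$ with $5$ in place of $3$. Hence $W=\wt FB_0\wt F^T$ has the stated cost and gives condition number $O(\Gamma)$.

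Finally, replace $K$ in \eqref{eq:G} by an approximation $\wt K$ with $\|\wt K-K\|\le\varepsilon/(10\bar a)$. This changes $G$ by a relative spectral error of at most $\varepsilon/4$. Run $O(\sqrt\Gamma\log(2/\varepsilon))$ steps of conjugate gradients on the modified system, preconditioned by $W$.
\end{proof}

Because the cost does not depend on $D$, the theorem applies along an entire central path.

\begin{corollary}
Let $A$ be as in Theorem~\ref{thm:main}, with nonzero weights in $[1,U]$, and let $\beta\ge0$ and $0<\varepsilon<1$. The function $J(u)=\frac12\|Ku-y_d\|^2+\frac\beta2\|u\|^2$ can be minimized over $[-1,1]^N$ to additive accuracy $\varepsilon$, with high probability, in $N^{3/2}(\Delta L)^C$ operations, where $L=2+\log(NU(1+\|y_d\|)/\varepsilon)$.
\end{corollary}

\begin{proof}
Replace $K$ once by an approximation with error $e^{-CL}$. This changes $J$ by at most $\varepsilon/4$ on the box, and its Hessian by at most a factor of $2$.

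Apply the short-step barrier method \cite{NN} to $tJ(u)-\sum_x\log(1-u_x^2)$, starting from $u=0$ and $t=e^{-CL}$. It reaches $t=CN/\varepsilon$ in $O(\sqrt N L)$ Newton steps. Up to the factor $t$, each Newton matrix is within a factor of $2$ of a matrix \eqref{eq:G}, so Theorem~\ref{thm:main} applies.

It suffices to compute each step with relative error $\frac1{10}$ in the Hessian norm. Indeed, by self-concordance, such a step takes a Newton decrement of at most $\frac1{10}$ to at most $(0.01+0.11^2/0.89)/0.89<\frac1{20}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For sparse, symmetric, diagonally dominant M-matrices, the control-constrained Hessian can be inverted at the cost of the state equation, up to logarithmic factors. This holds for every active set and every regularization parameter, and the contrast enters only through its logarithm. The approximation property required in \cite{BD} is replaced by a bound on the loads of random walks, which the choice of coarse points can always enforce.

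The proof uses the sign pattern of $A$ and comparable observation weights at all nodes. It therefore does not cover general finite element matrices, strongly graded meshes or partial observation. Two further questions remain open: whether the setup can be done in nearly linear time for nonsymmetric matrices, and whether the logarithmic factors can be reduced enough for practical use.

\begin{thebibliography}{99}

\bibitem{ALOVV} N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant and T.-D. Vuong, Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests, STOC 2021.

\bibitem{AKR} H. Antil, K. L. A. Kirk and U. Rakhimov, A function-space framework for BDDC preconditioning in control- and state-constrained sparse optimal control, arXiv:2609.09541.

\bibitem{AV} O. Axelsson and P. S. Vassilevski, Algebraic multilevel preconditioning methods I, Numer. Math. 56 (1989).

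\bibitem{BD} A. T. Barker and A. Dr\u ag\u anescu, Algebraic multigrid preconditioning of the Hessian in PDE-constrained optimization, arXiv:2001.11533.

\bibitem{DD} A. Dr\u ag\u anescu and T. F. Dupont, Optimal order multilevel preconditioners for regularized ill-posed problems, Math. Comp. 77 (2008).

\bibitem{DP} A. Dr\u ag\u anescu and C. Petra, Multigrid preconditioning of linear systems for interior point methods applied to a class of box-constrained optimal control problems, SIAM J. Numer. Anal. 50 (2012).

\bibitem{DS} A. Dr\u ag\u anescu and J. Saraswat, Optimal-order preconditioners for linear systems arising in the semismooth Newton solution of a class of control-constrained problems, arXiv:1411.6065.

\bibitem{DGGP} D. Durfee, Y. Gao, G. Goranci and R. Peng, Fully dynamic spectral vertex sparsifiers and applications, STOC 2019.

\bibitem{GP} R. Glowinski and O. Pironneau, Numerical methods for the first biharmonic equation and for the two-dimensional Stokes problem, SIAM Rev. 21 (1979).

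\bibitem{HH} N. Haaf and R. Herzog, Preconditioned latent variable proximal point method for optimal control problems with control constraints, arXiv:2610.16678.

\bibitem{KS} R. Kyng and S. Sachdeva, Approximate Gaussian elimination for Laplacians: fast, sparse, and simple, FOCS 2016.

\bibitem{LS} H. Li and A. Schild, Spectral subspace sparsification, FOCS 2018.

\bibitem{LP} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.

\bibitem{NN} Yu. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.

\bibitem{PG} J. W. Pearson and J. Gondzio, Fast interior point solution of quadratic programming problems arising from PDE-constrained optimization, Numer. Math. 137 (2017).

\bibitem{PW} J. W. Pearson and A. J. Wathen, A new approximation of the Schur complement in preconditioners for PDE-constrained optimization, Numer. Linear Algebra Appl. 19 (2012).

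\bibitem{PST} M. Porcelli, V. Simoncini and M. Tani, Preconditioning of active-set Newton methods for PDE-constrained optimal control problems, SIAM J. Sci. Comput. 37 (2015).

\bibitem{SU} A. Schiela and S. Ulbrich, Operator preconditioning for a class of inequality constrained optimal control problems, SIAM J. Optim. 24 (2014).

\bibitem{SZ} J. Sch\"oberl and W. Zulehner, Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems, SIAM J. Matrix Anal. Appl. 29 (2007).

\bibitem{SS} D. A. Spielman and N. Srivastava, Graph sparsification by effective resistances, SIAM J. Comput. 40 (2011).

\bibitem{ST} D. A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, SIAM J. Matrix Anal. Appl. 35 (2014).

\bibitem{Tropp} J. A. Tropp, Freedman's inequality for matrix martingales, Electron. Commun. Probab. 16 (2011).

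\end{thebibliography}
\end{document}
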